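# Multi-M: A multirate variance reduced momentum algorithm with tight complexity for arbitrary component smoothness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variance reduction; Momentum; Nonuniform sampling; Quasar-convexity; Oracle complexity

## Abstract

The main theorem for SARAH-M (Yang, 2024) gives a linear rate for a strongly convex average of $n$ functions with a common smoothness constant. We weaken both hypotheses. Each component has its own constant $L_i$, and the average need only be $(\gamma,\mu)$-strongly quasar-convex. Order the numbers $\ell_i=L_i/(n\mu)$ decreasingly, and put $\bar\kappa=\sum_i\ell_i$ and

$$
\mathcal Q=\min_{0\le m\le n}\Big\{m\sqrt{\bar\kappa}+\Big(\sum_{i>m}\sqrt{\ell_i}\Big)^{4/3}\Big\}.
$$

We give a variance reduced momentum method, Multi-M, that reaches relative accuracy $\varepsilon$ with $O(\gamma^{-1}(n+\mathcal Q)\log(1/\varepsilon))$ component gradients. For every profile $(L_1,\dots,L_n)$ with $\mathcal Q$ above a constant multiple of $n$, we prove a lower bound for all randomized algorithms that matches up to a universal constant. For strongly convex averages, we also replace the mean of the $L_i$ in the $n^{3/4}$ bound of Katyusha X by their power mean of order $1/2$, at the cost of one logarithm.

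## 1. Introduction

We consider the finite-sum problem

$$
\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}
$$

whose components are smooth and possibly nonconvex.

Yang (2024) added momentum to SARAH (Nguyen et al., 2017) and studied the resulting method, SARAH-M, for $L$-smooth components and a $\mu$-strongly convex average. Theorem 2 of that paper states that

$$
\mathbb E\|\nabla F(\widetilde w_s)\|^2\le\big[\mu(m+1)(\eta-\hat\beta)\big]^{-s}\|\nabla F(\widetilde w_0)\|^2 .
$$

Here $m$ is the inner loop length, $\eta\le1/(2L)$ is the step size, and $\hat\beta$ bounds the momentum coefficients. This statement can be improved in three respects.

**Momentum:** The bound worsens as $\hat\beta$ grows, and it contracts only when $m+1>2L/\mu$. It therefore shows no acceleration.

**Smoothness:** Every component is charged the largest smoothness constant. Importance sampling replaces the maximum by a mean, but a few stiff components can dominate the mean too.

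**Convexity:** Strong convexity constrains all pairs of points. For full-gradient acceleration, it is enough to compare each point with one minimizer (Hinder et al., 2020).

Our results address all three.

1. We propose Multi-M, which samples and refreshes each component at its own rate. Under strong quasar-convexity, its last iterate converges with ratio $1-\gamma/(20\sqrt{\bar\kappa})$, at total cost $O(\gamma^{-1}(n+\mathcal Q)\log(1/\varepsilon))$ (Theorem 1 and Corollary 1).
2. We prove that this cost is optimal for every smoothness profile with $\mathcal Q\ge Cn$. No logarithmic factor separates the two bounds (Theorem 2).
3. For strongly convex $F$, we obtain a bound governed by $\frac1n\sum_i\sqrt{L_i}$. Apart from one logarithm, it is never worse than that of Katyusha X and can be smaller by a factor $\sqrt n$ (Corollary 2).

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 give the upper and lower bounds, Section 6 evaluates them on examples, and Section 7 concludes. Proofs are in the appendices and do not use the analysis of SARAH-M.

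**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 2. Related work

For convex components, Katyusha has complexity $O((n+\sqrt{n\bar\kappa})\log(1/\varepsilon))$ (Allen-Zhu, 2017). Jin et al. (2022) replaced $\sqrt{n\bar\kappa}$ by $\sum_i\sqrt{\ell_i}$. Sampling in proportion to $\sqrt{L_i}$ had appeared earlier in coordinate descent (Allen-Zhu et al., 2016).

For nonconvex components with a strongly convex average, the benchmark is $O((n+n^{3/4}\sqrt\kappa)\log(1/\varepsilon))$ with $\kappa=L/\mu$. It is attained by Katyusha X, which also has a nonuniform sampling variant (Allen-Zhu, 2018). Zhou and Gu (2019) proved a corresponding lower bound under average smoothness. Peng et al. (2026) settled the nonconvex and Polyak–Łojasiewicz cases for a common individual smoothness constant. There, PAGE (Li et al., 2021) and a restarted variant are optimal.

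Quasar-convexity arose in the learning of dynamical systems (Hardt et al., 2018). Hinder et al. (2020) gave nearly optimal deterministic methods. Wang and Wibisono (2023) removed their line search using the random momentum of Even et al. (2021). Fu et al. (2023) analyzed variance reduction under interpolation and compactness assumptions. Kuruzov et al. (2026) combined random momentum with control variates over networks.

Multi-M borrows the random momentum of these works. Its estimator combines SVRG (Johnson & Zhang, 2013), separate reference points (Defazio et al., 2014), random refreshes (Kovalev et al., 2020) and independent sampling (Horváth & Richtárik, 2019).

Our lower bound uses random embeddings with a bounded radial map (Woodworth & Srebro, 2016; Carmon et al., 2020) and geometrically scaled stages (Yue et al., 2023; Peng et al., 2026). As in Peng et al. (2026), hidden information is spread over the components. Its main additional ingredient is the recursive construction of Section 5.1.

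## 3. Preliminaries

Let $w_*$ minimize $F$, and define

$$
\Delta(w)=F(w)-F(w_*)+\frac\mu2\|w-w_*\|^2 .
$$

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz, where $L_1\ge\dots\ge L_n>0$.

Then $F$ is $\bar L$-smooth with $\bar L=\frac1n\sum_iL_i$.

**Assumption 2** (strong quasar-convexity)**.** For some $\gamma\in(0,1]$ and $\mu\in(0,\bar L]$,

$$
\langle\nabla F(w),w-w_*\rangle\ge\gamma\Delta(w)\qquad\text{for all }w.\tag{2}
$$

A $\mu$-strongly convex function satisfies (2) with $\gamma=1$. Throughout,

$$
\ell_i=\frac{L_i}{n\mu},\qquad\bar\kappa=\frac{\bar L}\mu,\qquad\sigma_m=\sum_{i>m}\sqrt{\ell_i},\qquad\mathcal Q=\min_{0\le m\le n}\big\{m\sqrt{\bar\kappa}+\sigma_m^{4/3}\big\}.\tag{3}
$$

Smoothness, (2) and the inequality $\|w-w_*\|^2\le2\Delta(w)/\mu$ give

$$
\frac{\|\nabla F(w)\|^2}{2\bar L}\le\Delta(w)\le\frac{2\|\nabla F(w)\|^2}{\gamma^2\mu}.\tag{4}
$$

**Definition 1.** A query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. For $\varepsilon\in(0,1/2]$, a randomized algorithm is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\Delta(\hat w)\le\varepsilon\Delta(w_0)$ on every instance of Assumptions 1 and 2, in every dimension. Its *complexity* is its worst-case expected number of queries.

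## 4. Multirate variance reduction with momentum

### 4.1. Multi-M

Let $m$ attain the minimum in (3), and set

$$
\tau=\frac1{4\sqrt{\bar\kappa}},\qquad\eta=\frac1{4\bar L},\qquad\lambda=\frac\tau\mu .
$$

For $i\le m$, let $p_i=1$. For $i>m$, let $p_i$ be the smallest integer power of two that is at least

$$
\min\big\{1,\ \tau\max\{1,\,9\sigma_m^{1/3}\sqrt{\ell_i}\}\big\}.
$$

Direct substitution gives

$$
\tau\le p_i\le1,\qquad\tau^3\sum_{i:p_i<1}\frac{\ell_i^2}{p_i^3}\le\frac1{729},\qquad\sum_ip_i\le18\tau(n+\mathcal Q).\tag{5}
$$

**Algorithm 1** (Multi-M)**.** Start from $w_0$, with $u_0=0$ and $\widetilde w_{i,0}=w_0$ for all $i$. For $k=0,1,\dots$, perform the following steps with independent random draws.

1. Draw $\beta_k\in[0,1]$ with $\mathbb P(\beta_k\le t)=t^{1/\tau}$, and set $v_k=w_k+(1-\beta_k)u_k$.
2. Put each $i$ in a set $I_k$ independently with probability $p_i$, and compute
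$$
G_k=\frac1n\sum_{i=1}^n\nabla f_i(\widetilde w_{i,k})+\sum_{i\in I_k}\frac{\nabla f_i(v_k)-\nabla f_i(\widetilde w_{i,k})}{np_i}.
$$
3. Set $w_{k+1}=v_k-\eta G_k$ and $u_{k+1}=\beta_ku_k-\lambda G_k$.
4. Draw $t_k$ uniformly from $[0,1]$. Set $\widetilde w_{i,k+1}=v_k$ if $t_k\le p_i$, and $\widetilde w_{i,k+1}=\widetilde w_{i,k}$ otherwise.

**Remark.** Like SARAH-M, the method takes a variance reduced step from an extrapolated point. Unlike SARAH-M, it uses an unbiased estimator and keeps its momentum when reference points are refreshed.

Components with equal $p_i$ share a reference point, so only their gradient sum needs to be stored. The method thus keeps $O(\log(2\bar\kappa))$ vectors. After $n$ initial queries, an iteration costs at most $3\sum_ip_i$ queries in expectation. No parameter depends on $\gamma$.

### 4.2. Convergence analysis for Multi-M

Put $\alpha=\eta+\lambda$, $z_k=w_k+u_k$ and $r_k=\beta_ku_k$. Define

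$$
\Phi_k=F(w_k)-F(w_*)+\frac\tau{4\alpha}\|z_k-w_*\|^2+\frac\mu4\|u_k\|^2,
$$

$$
\mathcal V_k=\mu^2\sum_{i:p_i<1}\frac{\ell_i^2}{p_i}\|v_k-\widetilde w_{i,k}\|^2,\qquad
\Gamma_k=4\eta\mu^2\sum_{i:p_i<1}\frac{\ell_i^2}{p_i^2}\|w_k-\widetilde w_{i,k}\|^2 .
$$

The first lemma produces two negative terms. The second shows that they pay for the variance of all components at once.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$
\mathbb E\Phi_{k+1}\le\mathbb E\Big[\Big(1-\frac{\gamma\tau}5\Big)\Phi_k-\frac{\tau\mu}4\|r_k\|^2-\frac\eta2\|G_k\|^2+\eta\mathcal V_k\Big].
$$

**Proof.** See Appendix A.1. □

**Lemma 2.** *The reference points satisfy*

$$
\mathbb E[\Gamma_{k+1}+\eta\mathcal V_k]\le\mathbb E\Big[\Big(1-\frac\tau4\Big)\Gamma_k+\frac{\tau\mu}4\|r_k\|^2+\frac\eta2\|G_k\|^2\Big].
$$

**Proof.** See Appendix A.2. □

**Theorem 1.** *Under Assumptions 1 and 2, with $\rho=1-\gamma/(20\sqrt{\bar\kappa})$,*

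$$
\mathbb E\Delta(w_k)\le8\rho^k\Delta(w_0),\qquad
\mathbb E\|\nabla F(w_k)\|^2\le\frac{32\bar\kappa}{\gamma^2}\rho^k\|\nabla F(w_0)\|^2 .
$$

**Proof.** See Appendix A.3. □

Taking $k=\lceil5(\gamma\tau)^{-1}\log(8/\varepsilon)\rceil$ and using (5) gives the complexity.

**Corollary 1.** *Multi-M is $\varepsilon$-accurate with complexity $O(\gamma^{-1}(n+\mathcal Q)\log(1/\varepsilon))$.*

When $F$ is strongly convex, Multi-M can also serve as the inner solver of an accelerated proximal point method (Frostig et al., 2015).

**Corollary 2.** *Let Assumption 1 hold and let $F$ be $\mu$-strongly convex. Put $L_{1/2}=(\frac1n\sum_i\sqrt{L_i})^2$. Then $\mathbb E\Delta(\hat w)\le\varepsilon\Delta(w_0)$ can be reached with expected cost*

$$
O\Big(\big(n+n^{3/4}\sqrt{L_{1/2}/\mu}\big)\log(2+\bar\kappa)\log\frac1\varepsilon\Big).
$$

**Proof.** See Appendix A.4. □

Note that $\bar L/n\le L_{1/2}\le\bar L$.

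## 5. Optimality of Multi-M

### 5.1. The hard instance

Condition (2) requires $F$ to decrease at a definite rate along every ray toward $w_*$. We first build a bounded function $W$ that increases at a definite rate when all coordinates increase, although its coordinates take many queries to discover.

The construction runs through smaller copies of itself in sequence. Passing from one copy to the next resets $W$, which keeps it bounded. An extra term $J$ supplies the required derivative during these resets.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$
\varphi(t)=\chi(3+t)\chi(3-t),\qquad\psi(t)=\int_0^t\varphi .
$$

On $[-2,2]$ we have $\varphi=1$ and $\psi(t)=t$. Outside $(-3,3)$ we have $\varphi=\varphi'=0$. Also $|\psi|\le3$. Fix the universal constants

$$
S=2^{15},\qquad\delta=\min\Big\{\frac1{180S},\frac1{36\|\varphi'\|_\infty}\Big\},\qquad K=\frac{48\|\chi'\|_\infty^2}\delta .
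$$

An *allocation* is a nonzero vector $(N_1,\dots,N_n)$ of nonnegative integers. Write $M=\sum_iN_i$ and $N=\max_iN_i$. To each allocation we attach a *module*, which consists of:

- coordinates $y_c$, called *keys*, with positive weights $\omega_c$ summing to one;
- a subset of equally weighted *root keys*, of total weight at least $1/2$;
- functions $W,h_1,\dots,h_n$ of the keys.

Write $\langle g(y)\rangle=\sum_c\omega_cg(y_c)$ and $|y|^2=\langle y^2\rangle$. Let $\operatorname{av}$ be the plain average over root keys. In every module, set

$$
P=\operatorname{av}\psi(y_c),\qquad R=\chi\big(4\operatorname{av}\chi(y_c-1)-1\big),\qquad\mathcal N=\langle\min\{1,y_-\}\rangle .
$$

**Leaf modules.** Suppose the indices with $1\le N_i\le S$ contribute at least $M/2$ to $M$. There are $M_0\ge M/(2S)$ such indices. Give each one root key $y_i$ of weight $1/M_0$, and set

$$
W=P,\qquad h_i=M_0^{-1/2}\psi\big(y_i/\sqrt{M_0}\big).
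$$

For all other indices, set $h_i=0$.

**Internal modules.** Otherwise, put $N_i'=\lceil2N_i/S\rceil$ if $N_i>S$, and $N_i'=0$ if not. Primes on module data refer to this new allocation. We have

$$
N_i'\le3N_i/S,\qquad M'\ge M/S.\tag{6}
$$

In particular, the recursion terminates.

Take $S$ copies of the primed module, called *children*, with variables $y^1,\dots,y^S$. Divide their weights by $2S$. Add $M$ root keys $y_{ij}$, $1\le j\le N_i$, each of weight $1/(2M)$. Define

$$
R_l=R'(4y^l),\qquad T=\frac1S\sum_{l\le S}R_l,\qquad\pi_l=(1-R_l)\prod_{k<l}R_k,\qquad\pi_{S+1}=\prod_{k\le S}R_k .
$$

The numbers $\pi_1,\dots,\pi_{S+1}$ are nonnegative and sum to one. For a function $g$ on the primed module, let $\mathcal Tg=\frac14\sum_{l\le S}\pi_l\,g(4y^l)$. Set

$$
\begin{aligned}
J&=\frac{12S}M\sum_{i,j}\Big[\big(3+\psi(N_iT-j)\big)\chi(KN_iy_{ij}-1)+\delta\varphi(N_iT-j)\psi(KN_iy_{ij})\Big],\\
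V&=\mathcal TW'+\pi_{S+1}P+J,\\
Z&=1-\chi\big(\delta^{-1}\operatorname{av}\chi(KN_iy_{ij}-1)-1\big),\\
W&=(1-Z)P+Z(V-7),\\
h_i&=\mathcal Th_i'+\frac{12S\delta K}{\sqrt M}\sum_j\varphi(N_iT-j)\,\psi\big(N_iy_{ij}/\sqrt M\big).
\end{aligned}
$$

The function $h_i$ copies those terms of $W$ that only component $i$ will reveal. It spreads them over a longer scale to reduce their curvature.

Let $|g|_k$ be the supremum of the operator norm of the $k$th derivative of $g$, with respect to $|\cdot|$.

**Lemma 3.** *There is a universal constant $C_0$ such that every module has the following properties.*

*(a) $|W|\le11$, and $R$ is nondecreasing in each key. Moreover, $\partial_cW=\partial_cR=0$ when $|y_c|\ge3$.*

*(b) If $R(y)<1$ and all entries of $\xi$ lie in $[1,3]$, then $\partial_\xi W(y)\ge\frac12-C_0N^2\mathcal N(y)$.*

*(c) $|W|_1\le CN$, $|W|_2\le CN^2$, and $|h_i|_k\le CN_i^2/\sqrt M$ for $k=0,1,2$.*

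**Proof.** See Appendix B.1. □

### 5.2. Complexity analysis

Take finitely many copies of one module, called *stages*, with variables $y^{(1)},y^{(2)},\dots$. Put $A=2^{11}$, $\Lambda=C_0N^2$ and $a_s^2=(1-\gamma/2)^{s-1}$. With $H$ denoting the depth of the recursion, fix

$$
0<\zeta\le\min\big\{\gamma,\ (8A\Lambda)^{-1},\ (A4^HKN)^{-1}\big\}.
$$

Define scalar functions $\varsigma$ and $e$ by

$$
\varsigma'(t)=\min\{1,(1+2\zeta-2|t|)_+\},\quad\varsigma(-1)=0,\qquad e'(t)=-\min\{1,(t+\zeta)_-\},\quad e(0)=0 .
$$

Write $R^{(s)}=R(Ay^{(s)})$, $R^{(0)}=1$ and $W^{(s)}=W(Ay^{(s)})$. Let

$$
\begin{aligned}
B_s&=22+2\langle\varsigma(y^{(s)})\rangle-R^{(s-1)}(W^{(s)}+11)\in[0,26],\\
E_s&=A^2\Lambda\langle e(y^{(s)})\rangle,\\
F_s&=|y^{(s)}-\mathbf 1|^2+(1-R^{(s)})B_s+E_s,\\
F^\circ&=\sum_sa_s^2F_s,\qquad H_i^\circ=-\sum_sa_s^2R^{(s-1)}h_i(Ay^{(s)}).
\end{aligned}
$$

We regard these as functions of the Euclidean variables $x_c^{(s)}=a_s\sqrt{\omega_c}\,y_c^{(s)}$. Let $x_*$ be the point where all keys equal one, and put $\widehat F=F^\circ-\|x\|^2$.

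**Lemma 4.** *We have $F^\circ\ge0=F^\circ(x_*)$, $F^\circ(0)\le27\|x_*\|^2$, and*

$$
\langle\nabla F^\circ(x),x-x_*\rangle\ge\gamma\big(F^\circ(x)+\|x-x_*\|^2\big).
$$

*The gradients of $\widehat F$ and $H_i^\circ$ are bounded, and their Lipschitz constants are at most $CN^2$ and $CN_i^2/\sqrt M$, respectively.*

**Proof.** See Appendix B.2. □

We next track what queries reveal. Call each stage and each of its descendants a *node*. Initially all keys are *unknown*, and the following rules apply.

- A node is *released* once a fraction $\delta$ of its root keys is known, or once its last child is released. All its descendants are then released, and all keys of the node and its descendants become known.
- The *active* nodes are the first unreleased stage, its first unreleased child, and so on down to a leaf.
- A query to component $i$ reveals the key $y_i$ of the active leaf, if there is one. In each active internal node, it reveals the root keys $y_{ij}$ with $|N_iT-j|<3$. Here $T$ is evaluated at the query point with unknown keys set to zero. Releases are processed afterwards.

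**Lemma 5.** *Each stage is active for at least $\delta M/(2S)$ queries before it is released.*

*Suppose all unknown keys have absolute value below $\zeta$ at a query to component $i$. Then the values and gradients of $\widehat F-\sum_jH_j^\circ$ and of $H_i^\circ$ do not change when the keys still unknown after the query are set to zero. The partial derivatives in those keys vanish.*

**Proof.** See Appendix B.3. □

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds for all $n$, $L_1,\dots,L_n$, $\mu$ and $\gamma$ with $\mathcal Q\ge Cn$. If $\varepsilon\le10^{-7}$, every $\varepsilon$-accurate randomized algorithm has complexity at least*

$$
c\,\frac{\mathcal Q}\gamma\log\frac1\varepsilon .
$$

**Proof.** See Appendix B.4. □

Combining Theorems 1 and 2 with (4) gives the following.

**Corollary 3.** *Under the conditions of Theorem 2, the optimal complexity is $\Theta(\gamma^{-1}\mathcal Q\log(1/\varepsilon))$. The same holds for the criterion $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon\|\nabla F(w_0)\|^2$ when $\varepsilon\le c\gamma^4/\bar\kappa^2$.*

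Table 1 compares the bounds. We credit Katyusha X and PAGE with the arithmetic mean $\bar L$, which can only favor them. PAGE applies because (2) implies the Polyak–Łojasiewicz inequality with constant $\gamma^2\mu$.

**Table 1.** Complexity with possibly nonconvex components, omitting the logarithm of the accuracy.

| Method | Hypothesis on $F$ | Complexity |
|---|---|---|
| SARAH-M with batch size $b$, as stated by Yang (2024) | Strongly convex | $n+b/((\eta-\hat\beta)\varepsilon)$ |
| Katyusha X | Strongly convex | $n+n^{3/4}\sqrt{\bar\kappa}$ |
| **Corollary 2** | Strongly convex | $(n+n^{3/4}\sqrt{L_{1/2}/\mu})\log(2+\bar\kappa)$ |
| PAGE | Assumption 2 | $n+\sqrt n\,\bar\kappa/\gamma^2$ |
| Wang and Wibisono (2023) | Assumption 2 | $n\sqrt{\bar\kappa}/\gamma$ |
| **Multi-M** | Assumption 2 | $(n+\mathcal Q)/\gamma$ |
| **Lower bound**, for $\mathcal Q\ge Cn$ | Assumption 2 | $\mathcal Q/\gamma$ |

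## 6. Examples

We report no experiments. Instead we evaluate the bounds on two profiles, taking $\gamma=1$ and omitting $\log(1/\varepsilon)$.

**A power law.** Let $L_i/\mu=n^{5/2}/i^2$. Then $\bar\kappa=\Theta(n^{3/2})$, and $\sigma_m=\Theta(n^{3/4}\log n)$ for $m\le\sqrt n$. For larger $m$, we have $m\sqrt{\bar\kappa}\ge n^{5/4}$. Hence the optimal complexity for large $n$ is $\Theta(n\log^{4/3}n)$.

On this profile, PAGE gives $n^2$ and full-gradient acceleration gives $n^{7/4}$. Katyusha X gives $n^{3/2}$ and needs convexity of $F$. Each of the $O(\log n)$ dyadic groups of indices has $(\sum\sqrt{\ell_i})^{4/3}=O(n)$, so the optimal cost exceeds the sum of these group costs.

**Equal constants.** If every $L_i/\mu$ equals $\kappa$, then $\mathcal Q=\Theta(\min\{(n\kappa)^{2/3},n\sqrt\kappa\})$, and Theorem 2 applies for $\kappa\ge C\sqrt n$. If $F$ is also convex, our results give no gain over Katyusha X on this profile.

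## 7. Conclusion

Variance reduction with momentum converges at an accelerated linear rate under a one-point condition on the average, for arbitrary component smoothness. When $\mathcal Q\ge Cn$, the quantity $\mathcal Q$ determines the optimal cost up to a universal constant.

The lower bound uses high dimension and an average that need not be convex. We do not claim optimality in fixed dimension, for $\mathcal Q<Cn$, or for Corollary 2 within the strongly convex class.

## Appendix A. Proofs for Multi-M

### A.1. Proof of Lemma 1

Write $g_k=\nabla F(v_k)$ and note that $v_k=z_k-r_k$. For $\theta(t)=F(z_k-tu_k)$, integration by parts gives

$$
\int_0^1\theta(t)\,d(t^{1/\tau})=\theta(1)-\tau\int_0^1t\theta'(t)\,d(t^{1/\tau}).
$$

Therefore

$$
\mathbb EF(v_k)=\mathbb EF(w_k)+\tau\mathbb E\langle g_k,r_k\rangle.\tag{A.1}
$$

Since $\mathbb E\beta_k^j=1/(1+j\tau)$, we also have

$$
\mathbb E\|u_k\|^2=(1+2\tau)\mathbb E\|r_k\|^2,\qquad\mathbb E\|v_k-w_k\|^2\le2\tau^2\mathbb E\|r_k\|^2.\tag{A.2}
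$$

Given the past and $\beta_k$, the estimator $G_k$ has mean $g_k$. By independence and Assumption 1, its variance is at most $\mathcal V_k$.

Smoothness and the identity $z_{k+1}=z_k-\alpha G_k$ give

$$
\begin{aligned}
F(w_{k+1})&\le F(v_k)-\eta\langle g_k,G_k\rangle+\tfrac\eta8\|G_k\|^2,\\
\tfrac\tau{4\alpha}\|z_{k+1}-w_*\|^2&=\tfrac\tau{4\alpha}\|z_k-w_*\|^2-\tfrac\tau2\langle G_k,v_k-w_*+r_k\rangle+\tfrac{\tau\alpha}4\|G_k\|^2,\\
\tfrac\mu4\|u_{k+1}\|^2&=\tfrac\mu4\|r_k\|^2-\tfrac\tau2\langle G_k,r_k\rangle+\tfrac{\tau\lambda}4\|G_k\|^2 .
\end{aligned}
$$

Here $\tau\lambda=\eta/4$ and $\lambda\le\alpha\le2\lambda$. Add the three lines and take expectations. By (A.1), the terms $\langle g_k,r_k\rangle$ cancel. Using (A.2) and (2), we obtain

$$
\mathbb E[\Phi_{k+1}-\Phi_k]\le\mathbb E\Big[-\frac{\gamma\tau}2\Delta(v_k)-\frac{\tau\mu}2\|r_k\|^2-\eta\|g_k\|^2+\frac{3\eta}8\|G_k\|^2\Big].\tag{A.3}
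$$

Next, we have

$$
-\tau\langle g_k,r_k\rangle\le\tfrac\eta4\|g_k\|^2+\tfrac\mu4\|r_k\|^2,\qquad
\tfrac\tau{4\alpha}\|z_k-w_*\|^2\le\tfrac\mu2\|v_k-w_*\|^2+\tfrac\mu2\|r_k\|^2 .
$$

Together with (A.1) and (A.2), these yield

$$
\mathbb E\Phi_k\le\mathbb E\Big[\Delta(v_k)+\frac\eta4\|g_k\|^2+\frac{5\mu}4\|r_k\|^2\Big].
$$

Add $\gamma\tau/5$ times this inequality to (A.3). The right side becomes at most

$$
\mathbb E\Big[-\frac{\tau\mu}4\|r_k\|^2-\frac{7\eta}8\|g_k\|^2+\frac{3\eta}8\|G_k\|^2\Big].
$$

The lemma follows from $\mathbb E\|g_k\|^2\ge\mathbb E\|G_k\|^2-\mathbb E\mathcal V_k$. □

### A.2. Proof of Lemma 2

Fix $i$. Put $p=p_i$, $D_k=\mathbb E\|w_k-\widetilde w_{i,k}\|^2$ and $Y=\mathbb E\|v_k-\widetilde w_{i,k}\|^2$. Young's inequality and the refresh rule give

$$
Y\le\Big(1+\frac p4\Big)D_k+\frac5p\mathbb E\|v_k-w_k\|^2,\qquad
D_{k+1}\le\Big(1+\frac p4\Big)(1-p)Y+\frac{5\eta^2}p\mathbb E\|G_k\|^2 .
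$$

Since $(1+p/4)(1-p)+p/4\le1-p/2$, inequality (A.2) implies

$$
D_{k+1}+\frac p4Y\le\Big(1-\frac p4\Big)D_k+\frac5p\mathbb E\big[2\tau^2\|r_k\|^2+\eta^2\|G_k\|^2\big].
$$

Multiply by $4\eta\mu^2\ell_i^2/p_i^2$ and sum over the indices with $p_i<1$. By (5) and $\eta\mu=4\tau^2$, the coefficient of $\|r_k\|^2$ is at most $160\tau\mu/729\le\tau\mu/4$. The coefficient of $\|G_k\|^2$ is at most $320\tau\eta/729\le\eta/2$. Finally, use $p_i\ge\tau$. □

### A.3. Proof of Theorem 1

Adding Lemmas 1 and 2 gives $\mathbb E[\Phi_{k+1}+\Gamma_{k+1}]\le\rho\,\mathbb E[\Phi_k+\Gamma_k]$. Initially, $\Gamma_0=0$ and $\Phi_0\le\Delta(w_0)$. Since $w_k=z_k-u_k$ and $\tau/(4\alpha)\ge\mu/8$, we have $\Delta(w_k)\le8\Phi_k$. This proves the first bound, and (4) gives the second. □

### A.4. Proof of Corollary 2

We use the following result of Frostig et al. (2015). Let $F$ be $\mu$-strongly convex and let $\nu\ge2\mu$. Suppose that, for any $y$, a subroutine started at $y$ reduces the expected optimality gap of $F+\frac\nu2\|\cdot-y\|^2$ by the factor $4((2\nu+\mu)/\mu)^{3/2}$. Then $O(\sqrt{\nu/\mu}\log(1/\varepsilon))$ calls reduce the expected gap of $F$ by the factor $1/\varepsilon$.

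Take $\nu=\max\{2\mu,L_{1/2}/\sqrt n\}$. The regularized problem is $\nu$-strongly convex, with component constants $L_i+\nu$. Moreover,

$$
\sum_i\sqrt{\frac{L_i+\nu}{n\nu}}\le\sqrt{\frac{nL_{1/2}}\nu}+\sqrt n\le2n^{3/4},
$$

so its value of $\mathcal Q$ is $O(n)$. Under strong convexity, $\Delta$ lies between the gap and twice the gap. By Corollary 1, each call therefore costs $O(n\log(2+\bar\kappa))$. Multiplying by the number of calls proves the claim. □

## Appendix B. Proofs for the lower bound

### B.1. Proof of Lemma 3

We argue by induction on the depth.

**(a)** Only the range of $W$ in an internal module needs checking. If $Z>0$, then $\operatorname{av}\chi(KN_iy_{ij}-1)<2\delta$. Hence $|J|\le180S\delta\le1$ and $|V|\le4$, so

$$
-11\le V-7\le-3\le P\le3\qquad\text{whenever }Z>0.\tag{B.1}
$$

**(b)** A dot denotes the derivative along $\xi$. If $R<1$, fewer than half of the root keys are at least $2$. A fraction at most $2\mathcal N$ of them are at most $-2$. Therefore

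$$
\dot P\ge\tfrac12-2\mathcal N,\tag{B.2}
$$

which settles the leaf case.

In an internal module, $0\le\dot R_l\le48\|\chi'\|_\infty^2$, so $0\le\dot T\le\delta K$. Fix $i$ with $N_i\ge1$ and differentiate its sum over $j$ in $J$. All terms are nonnegative except those containing $\varphi'$. At most six of these are nonzero, and their total is at least

$$
-18\delta\|\varphi'\|_\infty N_i\dot T\ge-N_i\dot T/2 .
$$

Since $T\in[0,1]$, some $j\in\{1,\dots,N_i\}$ has $|N_iT-j|\le1$. For this $j$ there are three cases.

- If $KN_iy_{ij}\ge2$, the first summand contributes at least $N_i\dot T$.
- If $|KN_iy_{ij}|\le2$, differentiating the second summand in $y_{ij}$ contributes at least $\delta KN_i\ge N_i\dot T$.
- If $KN_iy_{ij}\le-2$, then $N_i\dot T\le KN_i\le K^2N^2\min\{1,(y_{ij})_-\}$.

Summing over $i$ gives

$$
\dot J\ge6S\dot T-24SK^2N^2\mathcal N.\tag{B.3}
$$

The vector $\partial\pi/\partial R_l$ has $\ell_1$-norm at most $2$, so $\sum_l|\dot\pi_l|\le2S\dot T$. In $V$, each $\pi_l$ multiplies a quantity of absolute value at most $3$. Differentiating the weights thus costs at most $6S\dot T$, which the first term of (B.3) covers.

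If $l\le S$ and $\pi_l>0$, then $R_l<1$, so the induction hypothesis applies to child $l$. Also $\mathcal N'(4y^l)\le8S\mathcal N(y)$. Using (B.2) and (6), we get

$$
\dot V\ge\tfrac12-\big(72C_0/S+2+24SK^2\big)N^2\mathcal N\ge\tfrac12-C_0N^2\mathcal N
$$

for $C_0=4+48SK^2$. Finally,

$$
\dot W=(1-Z)\dot P+Z\dot V+\dot Z(V-7-P).
$$

We have $\dot Z\le0$, and $\dot Z=0$ where $Z=0$. By (B.1), the last term is nonnegative. This proves (b).

**(c)** The first two derivatives of $P$ and $R$ are bounded by universal constants in every module. In a leaf, $|h_i|_k\le C/\sqrt{M_0}\le CN_i^2/\sqrt M$ whenever $h_i\ne0$.

In an internal module, a unit direction $\xi$ satisfies $|\xi^l|\le\sqrt{2S}$ in the norm of child $l$. It also satisfies $\operatorname{av}\xi_{ij}^2\le2$ and $|\xi_{ij}|\le\sqrt{2M}$. Hence $T$ and the $\pi_l$ have universally bounded first and second derivatives, and

$$
|\mathcal Tg|_0\le|g|_0,\qquad|\mathcal Tg|_1\le\sqrt{2S}|g|_1+C|g|_0,\qquad|\mathcal Tg|_2\le8S|g|_2+C(|g|_0+|g|_1).\tag{B.4}
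$$

The bound on $\operatorname{av}\xi_{ij}^2$ gives $|J|_k,|Z|_k\le CN^k$ for $k\le2$. Therefore

$$
|W|_1\le\sqrt{2S}|W'|_1+CN,\qquad|W|_2\le8S|W'|_2+CN|W'|_1+CN^2 .
$$

Divide these by $N$ and $N^2$, respectively. By (6), the coefficients of $|W'|_1/N'$ in the first and of $|W'|_2/N'^2$ in the second are below $1/2$. This bounds first $|W|_1/N$ and then $|W|_2/N^2$, independently of the depth.

Put $\theta_i=N_i^2/\sqrt M$. At any point, at most six summands of $h_i-\mathcal Th_i'$ contribute to its value or derivatives. Thus $|h_i-\mathcal Th_i'|_k\le CN_i^k/\sqrt M\le C\theta_i$ when $N_i\ge1$. By (6),

$$
8S\theta_i'\le72S^{-1/2}\theta_i\le\theta_i/2 .
$$

Applying (B.4) for $k=0,1,2$ in turn bounds $|h_i|_k/\theta_i$ independently of the depth. If $N_i=0$, then $h_i=0$. □

### B.2. Proof of Lemma 4

The statements about values follow from $0\le B_s\le26$ and $R(A\mathbf 1)=1$. The gradients are bounded by Lemma 3(c) and the boundedness of $\varsigma'$ and $e'$.

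For the Lipschitz constants, note that $\varsigma'$ and $e'$ are $2$-Lipschitz. The $s$th summand involves only stages $s-1$ and $s$, and $a_s\le a_{s-1}$. Since $\|x\|^2=\sum_sa_s^2|y^{(s)}|^2$, summing over the stages loses only a constant factor.

Let $\mathcal D=\sum_{s,c}(1-y_c^{(s)})\,\partial/\partial y_c^{(s)}$. Then $\langle\nabla F^\circ,x-x_*\rangle=-\mathcal DF^\circ$. By Lemma 3(a), $\mathcal DR^{(s)}\ge0$.

Only keys with $|y_c^{(s)}|<3/A$ contribute to $\mathcal DW^{(s)}$, and these satisfy $2(1-y_c^{(s)})\in[1,3]$. Lemma 3(b) therefore gives

$$
\mathcal DW^{(s)}\ge A/4-A^2\Lambda\mathcal N(y^{(s)})\qquad\text{if }R^{(s)}<1 .
$$

Put $X_s=-\mathcal DE_s-E_s$. Convexity of $e$ gives $-(1-t)e'(t)\ge e(t)+|e'(t)|$. Hence $X_s\ge0$ and $X_s\ge A^2\Lambda(\mathcal N(y^{(s)})-\zeta)$. Consequently,

$$
\mathcal DW^{(s)}+X_s\ge A/8=256\qquad\text{if }R^{(s)}<1.\tag{B.5}
$$

For $b\in[0,1]$, consider $Y=2(1-t)^2-2b(1-t)\varsigma'(t)$. We have $1-t-\varsigma'(t)\ge-\zeta$ on $[0,1]$, and $Y\ge0$ outside this interval. Thus $Y\ge-2\zeta b$. Since $\varsigma'$ is supported in $[-1,1]$, also $Y\ge2(1-t)^2-4b$. Combining these bounds with weights $1-\gamma$ and $\gamma$ gives

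$$
Y\ge2\gamma(1-t)^2-6\gamma b.\tag{B.6}
$$

Now differentiate $F_s$ and discard the nonnegative terms containing $\mathcal DR^{(s)}$ or $\mathcal DR^{(s-1)}$. By (B.5), and (B.6) with $b=1-R^{(s)}$,

$$
-\mathcal DF_s-\gamma\big(F_s+|y^{(s)}-\mathbf 1|^2\big)\ge(1-R^{(s)})\big(256R^{(s-1)}-32\gamma\big).
$$

Let $t$ be the first stage with $R^{(t)}\le1/2$. If there is none, every right side is nonnegative. Otherwise, the right sides for $s<t$ are nonnegative. The weighted sum of the remaining ones is at least

$$
64a_t^2-32\gamma\sum_{s\ge t}a_s^2\ge0 .\qquad\square
$$

### B.3. Proof of Lemma 5

A query reveals at most one key of the active leaf and at most six root keys of each active internal node. We claim that a node with allocation sum $M$ is active for at least $\delta M/(2S)$ queries, unless it is released through an ancestor.

A leaf needs $\delta M_0\ge\delta M/(2S)$ queries. An internal node needs either $\delta M/6$ queries for its root keys, or the successive release of all $S$ children. By induction and (6), the latter takes at least $S\cdot\delta M'/(2S)\ge\delta M/(2S)$ queries. This proves the first assertion.

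For the second, work on the open set where all keys unknown before the query have absolute value below $\zeta$. By the choice of $\zeta$, every factor $\chi(\,\cdot-1)$ of an unknown key vanishes there, and every factor $\psi$ of an unknown key is linear.

Each unreleased node therefore has $R=0$ and, if it is internal, $Z=1$. Released siblings form an initial segment. So in an active internal node, all weights $\pi_l$ after the active child vanish, including $\pi_{S+1}$. Neither $T$ nor any $\pi_l$ depends on unknown keys.

In the active leaf, an unknown key enters both $W$ and $\sum_jh_j$ as $y_i/M_0$. In an active internal node, an unknown root key enters both as

$$
\frac{12S\delta KN_i}M\,\varphi(N_iT-j)\,y_{ij}.
$$

By induction up the active path, $W-\sum_jh_j$ does not depend on unknown keys. Stages after the active one have $R^{(s-1)}=0$, so their modules do not contribute. In every unreleased stage, $-2t+2\varsigma(t)$ and $e(t)$ are constant for $|t|<\zeta$. Hence $\widehat F-\sum_jH_j^\circ$ is independent of unknown keys on the open set.

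On the same set, $H_i^\circ$ is affine in the unknown keys, with coefficients that depend only on known keys. For a key left unrevealed, the coefficient is either identically zero or has a factor $\varphi(N_iT-j)$ with $|N_iT-j|\ge3$. In both cases, the coefficient and its gradient vanish at the query point. □

### B.4. Proof of Theorem 2

By scaling and translation, assume $\mu=1$ and $w_0=0$.

**The allocation.** Put $b_i=\min\{\sqrt{\bar\kappa},\mathcal Q^{1/4}\sqrt{\ell_i}\}$. The indices with $b_i=\sqrt{\bar\kappa}$ form an initial segment, say of length $m$. By (3), either $m\sqrt{\bar\kappa}\ge\mathcal Q/2$ or $\sigma_m\ge(\mathcal Q/2)^{3/4}$. In both cases, $\sum_ib_i\ge\mathcal Q/2$.

Let $N_i=\lfloor c_0b_i\rfloor$, where $c_0\in(0,1)$ is a universal constant fixed below. If $\mathcal Q\ge4n/c_0$, then

$$
M\ge c_0\mathcal Q/4,\qquad N^2\le c_0^2\bar\kappa,\qquad N_i^2/\sqrt M\le2c_0^{3/2}\ell_i.\tag{B.7}
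$$

Suppose an $\varepsilon$-accurate algorithm has complexity $q<\infty$. Put $s_1=\lfloor8Sq/(\delta M)\rfloor+1$, and take enough stages that

$$
\sum_{s>s_1}a_s^2\ge\tfrac12(1-\gamma/2)^{s_1}\|x_*\|^2.\tag{B.8}
$$

**The embedding.** Give each key its own block $\mathbb R^D$. Draw one uniform unit vector in each block, independently, and let $U$ have these orthonormal vectors as columns.

For a large radius $\varrho\ge2\|x_*\|$, put $\Pi(w)=\varphi(\|w\|/\varrho)w$. This map is the identity for $\|w\|\le\varrho$ and has norm at most $3\varrho$. Its first two derivatives are bounded by $C$ and $C/\varrho$. Define

$$
F(w)=\|w\|^2+\widehat F(U^\top\Pi(w)),\qquad H_i(w)=H_i^\circ(U^\top\Pi(w)),
$$

$$
f_i=nH_i+\frac{L_i}{\bar L}\Big(F-\sum_jH_j\Big).
$$

The average of the $f_i$ is $F$. The gradient bounds in Lemma 4 do not depend on $\varrho$, $D$ or $U$. For large $\varrho$, the chain rule and (B.7) thus bound the Lipschitz constant of $\nabla f_i$ by

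$$
Cn\frac{N_i^2}{\sqrt M}+C\frac{L_i}{\bar L}\Big(N^2+\sum_j\frac{N_j^2}{\sqrt M}\Big)\le Cc_0^{3/2}L_i .
$$

Fix $c_0$ so that this is at most $L_i$. Then Assumption 1 holds.

Let $w_*=Ux_*$. For $\|w\|\le\varrho$, we have $F(w)=F^\circ(U^\top w)+\|w-UU^\top w\|^2$. Lemma 4 gives $F\ge0=F(w_*)$ and (2) on this ball. Outside it,

$$
F(w)=\|w\|^2+O(\|w\|),\qquad\langle\nabla F(w),w-w_*\rangle=2\|w\|^2+O(\|w\|),
$$

with constants independent of $\varrho$, $D$ and $U$. Since $\Delta(w)=\frac32\|w\|^2+O(\|w\|)$, both properties persist when $\varrho$ is large. Thus Assumption 2 holds for every $U$, and $\Delta(0)\le28\|x_*\|^2$.

**The simulation.** Run the algorithm for at most $4q$ queries against a modified oracle. At each query, this oracle applies the rules of Section 5.2 and then answers with the columns of all still unknown keys replaced by zero.

The simulated history is determined by the algorithm's random seed and the columns revealed so far. Given this history, the unknown columns remain independent and uniform. At the next query, or at the output, an unknown key $y_c^{(s)}$ of $U^\top\Pi(w)$ therefore has second moment at most $9\varrho^2/(Da_s^2\omega_c)$.

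Choose $D$ large. By Chebyshev's inequality and a union bound, with probability at least $3/4$ all these keys have absolute value below $\zeta$ throughout. On this event, Lemma 5 shows by induction that the simulated and true runs coincide.

By Markov's inequality, the true run stops within $4q$ queries with probability at least $3/4$. Both events therefore occur with probability at least $1/2$. In that case, Lemma 5 shows that at most $s_1-1$ stages are released, so all keys after stage $s_1$ are unknown.

If $\|\hat w\|\le\varrho$, those keys of the output are below $1/2$, and (B.8) gives

$$
\|\hat w-w_*\|^2\ge\tfrac18(1-\gamma/2)^{s_1}\|x_*\|^2 .
$$

If $\|\hat w\|>\varrho$, the same inequality follows from $\varrho\ge2\|x_*\|$.

Averaging the accuracy guarantee over $U$, and using $1-\gamma/2\ge e^{-\gamma}$, gives $28\varepsilon\ge e^{-\gamma s_1}/32$. For $\varepsilon\le10^{-7}$, it follows that

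$$
\frac{8Sq}{\delta M}\ge s_1-1\ge\frac1\gamma\Big(\log\frac1{896\varepsilon}-1\Big)\ge\frac1{2\gamma}\log\frac1\varepsilon .
$$

Since $M\ge c_0\mathcal Q/4$, the theorem follows. □
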